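# Limits of Disclosure Control against Coalitions on Gaussian-Smoothed Thematic Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hut et al. protect a kernel smoothed map by adding a Gaussian random field, calibrated against an attacker who reads the map exactly but knows no measurement values. For the Gaussian kernel, we bound how far this guarantee can be extended to respondents who pool their own values. Take any $N$ distinct locations in a disc with a radius of $R$ bandwidths, and let $L\le\sqrt N$. For all but any fixed fraction of the respondents, the neighbours within $LR/\sqrt N$ bandwidths reduce the guaranteed error variance by a factor exponential in $\min(L,N/R^2)$. Square grids show that this exponent is optimal up to a logarithmic factor. We also find the exact coalition size, about $\sqrt{2N}$, at which one coalition can remove almost all error variance of everybody else, uniformly over the locations as $R\to0$.

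## 1 Introduction

A smooth map of a variable such as energy consumption can reveal the values of individual enterprises. Hut, Goseling, van Lieshout, de Wolf and de Jonge [10] showed this for the kernel weighted average. They proposed to add noise whose covariance is the smoothing kernel, and computed how much is needed against an attacker who solves a linear system. Other attackers, including those who try to remove the noise, were left for future research.

For tables, it is customary to consider coalitions of respondents who share their contributions [9]. For maps, the two extreme cases are understood. The attacker of [10] knows no values. Hall et al. [7] calibrate the same type of noise for differential privacy, which allows for an attacker who knows all values but one. More recent work on maps [14] measures risk by the local population density and does not analyse the noise.

The cases in between can be phrased in terms of kriging: by what factor does the prediction variance at a location grow when some observations are deleted? For the Gaussian kernel it is not clear that nearby observations matter much. Distant ones can already make the variance extremely small, and the usual screening effect fails [11,13]. The eigenvalues and eigenspaces of the kernel matrix are known asymptotically for a fixed, non-degenerate set of locations when the bandwidth tends to infinity [2]. We are not aware of earlier results that bound the growth factor from below uniformly over locations and bandwidths.

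In this paper, we prove such a bound for the Gaussian kernel. It holds for most elements of any population that is dense relative to the bandwidth. For such populations drawn from a bounded density, it shows that a number of nearest neighbours independent of $N$ removes nearly all error variance of a typical element.

Sect. 2 fixes the notation and Sect. 3 describes the attacker. The results are stated in Sect. 4 and proved in Sects. 5 and 6. Two examples in Sect. 7 show how sharp they are, and Sect. 8 discusses their limitations.

## 2 Preliminaries and Notation

The population consists of distinct locations $\boldsymbol r_i=(x_i,y_i)$, $i=1,\dots,N$, with values $g_i>0$. The locations lie in a closed disc of radius $Rh$, where $h$ is the bandwidth. We measure the population density by

$$n=N/R^2 .$$

Throughout, $k(\boldsymbol r)=(2\pi)^{-1}\exp(-\|\boldsymbol r\|^2/2)$ and $\boldsymbol K_h=(k((\boldsymbol r_i-\boldsymbol r_j)/h))_{i,j=1}^N$. The method of [10] publishes

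$$\tilde m_h(\boldsymbol r)=\frac{\sum_i g_i\,k((\boldsymbol r-\boldsymbol r_i)/h)+\epsilon(\boldsymbol r)}{\sum_i k((\boldsymbol r-\boldsymbol r_i)/h)},\tag{1}$$

where $\epsilon$ is a centred Gaussian field with covariance $\sigma^2k((\boldsymbol r-\boldsymbol s)/h)$.

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $\Phi$ for the standard normal distribution function.

## 3 Motivation and Attacker Scenario

As in [10], the attacker knows the kernel, the bandwidth and the locations, and reads (1) exactly at the locations. Solving the resulting linear system gives

$$\hat g_i=g_i+Z_i,\qquad (Z_1,\dots,Z_N)\sim N(0,\sigma^2\boldsymbol K_h^{-1}).$$

Fix $0<p\le100$ and $0<\alpha<1$. The $(p\%,\alpha)$ rule forbids an estimate to be within $p$ percent of the true value with probability greater than $\alpha$. Theorem 2 of [10] states that the rule is met if $\sigma\ge\max_i\sigma_i$, where

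$$\sigma_i=\frac{p\,g_i}{100\,\Phi^{-1}((1+\alpha)/2)\sqrt{(\boldsymbol K_h^{-1})_{ii}}}.$$

Now let a coalition $S\subset\{1,\dots,N\}$ pool its values. It then knows $Z_j$ for $j\in S$, and can improve the estimate of $g_i$ to $\hat g_i-E[Z_i\mid Z_j,\ j\in S]$.

**Definition 1.** *The* retained variance *of element $i$ under coalition $S$ is*

$$\kappa_i(S)=\frac{\operatorname{Var}(Z_i\mid Z_j,\ j\in S)}{\operatorname{Var}(Z_i)}.$$

This number lies in $[0,1]$, decreases as $S$ grows, and depends neither on $\sigma$ nor on the values. The improved estimate is normal and unbiased. Hence, for $i\notin S$, it complies with the $(p\%,\alpha)$ rule if and only if

$$\sigma\ge\sigma_i/\sqrt{\kappa_i(S)}.\tag{2}$$

An upper bound on $\kappa_i(S)$ is therefore a lower bound on the noise that element $i$ needs.

## 4 Main Results

In an evenly spread population, adjacent elements are about $Rh/\sqrt N$ apart. We consider the coalition of neighbours within $L$ such spacings,

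$$S_i(L)=\{j\ne i:\ \|\boldsymbol r_j-\boldsymbol r_i\|\le LRh/\sqrt N\}.$$

Our main result makes no assumption on how the locations are arranged in the disc.

**Theorem 1.** *Consider the Gaussian kernel and any $N$ distinct locations in a disc of radius $Rh$. Let $0<\beta\le1$ and $0<L\le\sqrt N$. Then all but at most $\beta N$ elements $i$ satisfy*

$$\kappa_i(S_i(L))\le C\exp\left(-c\,\beta^{5/2}\min(L,n)\right).\tag{3}$$

For any locations, the values $g_i=\sqrt{(\boldsymbol K_h^{-1})_{ii}}$ make all $\sigma_i$ equal. By (2), a version of Theorem 2 of [10] that covers these coalitions and all values must thus multiply the noise level by a factor exponential in $\min(L,n)$. Sect. 7 shows that this exponent is optimal up to a factor of order $\log(2+n/L)$.

For random locations, the result can be expressed in the size of the coalition.

**Corollary 1.** *Let the locations be drawn independently from a density that is at most $B$ times the uniform density on the disc. Fix $i$, $0<\beta<1/2$ and $1\le s<N$, and let $S$ consist of the $s$ nearest neighbours of $i$. With probability at least $1-2\beta$,*

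$$\kappa_i(S)\le C\exp\left(-c\,\beta^3\min(\sqrt{s/B},\,n)\right).$$

*Proof.* Take $L=\sqrt{\beta s/B}\le\sqrt N$. Then $E|S_i(L)|\le BL^2=\beta s$, so $S_i(L)\subset S$ with probability at least $1-\beta$. By exchangeability, (3) fails for $i$ with probability at most $\beta$. □

Theorem 1 uses a different coalition for each target. Our second result concerns one coalition that attacks everybody. Let $s_N$ be the largest integer with $s_N(s_N+1)/2\le N$, and put

$$\nu=s_N+\frac{N-s_N(s_N+1)/2}{s_N+1}.$$

Then $s_N\le\nu<s_N+1$ and $s_N=\sqrt{2N}+O(1)$.

**Theorem 2.** *Consider the Gaussian kernel and any $N$ distinct locations in a disc of radius $Rh$. For every integer $s$ with $s_N\le s<N$, there is a coalition $S$ of size $s$ such that*

$$\max_{i\notin S}\kappa_i(S)\le\frac{15R^2}{\sqrt{s+1}}\left(1-\frac{\nu}{s+1}\right)^{-4}.\tag{4}$$

The bound tends to zero if $N$ is fixed and $R\to0$. It also does so if $N\to\infty$, $R=o(N^{1/8})$ and $s\ge(1+\varepsilon)\sqrt{2N}$ for a fixed $\varepsilon>0$. Sect. 7 shows that for $s<s_N$ no bound below 1 holds for all populations, whatever the value of $R$.

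## 5 Proof of Theorem 1

We represent the errors $Z_i$ by entire functions. We show that these functions are very small modulo a common subspace of low dimension, even after multiplication by polynomials of degree proportional to $\sqrt N$. Such polynomials can separate the neighbourhoods from each other, and a dimension count then forces near dependencies within most neighbourhoods.

### 5.1 Representation of the Errors

From now on, take $h=1$ and centre the disc at the origin. Let $\mathcal F$ be the Fock space [1] of entire functions on $\mathbb C^2$ that are square integrable for $d\gamma=\pi^{-2}e^{-|z|^2}dz$. The monomials $z_1^jz_2^l/\sqrt{j!\,l!}$ form an orthonormal basis. The functions $e_i(z)=\exp(x_iz_1+y_iz_2)$ satisfy $\langle f,e_i\rangle=f(\boldsymbol r_i)$.

Let $V$ be the span of the $e_i$ and $P$ the orthogonal projection onto $V$. Let $e_1^*,\dots,e_N^*\in V$ be the dual basis and $v_i=e_i^*/\|e_i^*\|$. The Gram matrix $(e^{\boldsymbol r_i\cdot\boldsymbol r_j})$ of the $e_i$ equals $\boldsymbol K_h$ up to positive diagonal scaling, and the Gram matrix of the dual basis is its inverse. So $\langle v_i,v_j\rangle$ is the correlation of $Z_i$ and $Z_j$, and

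$$\kappa_i(S)=\operatorname{dist}\big(v_i,\operatorname{span}\{v_j:j\in S\}\big)^2.\tag{5}$$

For a polynomial or exponential $\varphi$, define $M_\varphi f=P(\varphi f)$ for $f\in V$. The projection $P$ preserves values at the locations, and these values determine an element of $V$. Therefore

$$M_\varphi v_i=\varphi(\boldsymbol r_i)v_i,\qquad M_\varphi^*e_i=\overline{\varphi(\boldsymbol r_i)}\,e_i.\tag{6}$$

In particular, for $\varphi=z_b^t$ with $b\in\{1,2\}$, the adjoint $M_\varphi^*$ is the derivative $\partial_b^t$. For $\varphi$ a constant multiple of $e^{\lambda z_b}$, $\lambda\in\mathbb C$, we have

$$\|\varphi f\|^2=e^{|\lambda|^2}\|M_\varphi^*f\|^2,\qquad f\in V.\tag{7}$$

This follows from (6) and $\langle e^{\lambda z_1}e_i,e^{\lambda z_1}e_j\rangle=\exp((x_i+\lambda)(x_j+\bar\lambda)+y_iy_j)$, and likewise for $b=2$.

### 5.2 Three Lemmas

The first lemma is the dimension count.

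**Lemma 1.** *Let $w_1,\dots,w_q$ be linearly independent unit vectors with span $W$. Let $0\le T\le I$ satisfy $\langle(I-T)w_i,w_i\rangle\le\eta$ for all $i$, and let the compression of $T$ to $W$ have trace at most $\theta q$, where $\theta<1$. Then some $w_i$ has squared distance at most $\eta/(1-\theta)^2$ to the span of the others.*

*Proof.* Let $w_i^*$ be the dual basis in $W$. The distance from $w_i$ to the span of the others is $1/\|w_i^*\|$. Since $\|(I-T)w_i\|^2\le\eta$,

$$(1-\theta)q\le\sum_i\langle(I-T)w_i,w_i^*\rangle\le q\sqrt\eta\,\max_i\|w_i^*\|.\qquad\square$$

The next lemma limits how much of $\varphi f$ is lost by projecting onto $V$.

**Lemma 2.** *Let $\varphi\not\equiv0$, $\mu\ge0$ and $\theta,\beta>0$. Suppose that*

$$\|\varphi f\|^2+\mu\|f\|^2\le e^\theta\left(\|M_\varphi^*f\|^2+\mu\|f\|^2\right),\qquad f\in V.\tag{8}$$

*Then, on a subspace of $V$ of codimension at most $\beta N$,*

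$$\|\varphi f\|^2\le e^{\theta/\beta}\left(\|M_\varphi f\|^2+\mu\|f\|^2\right).$$

*Proof.* Let $A$ be the positive definite operator on $V$ whose quadratic form is the left side of (8), and let $A'=M_\varphi^*M_\varphi+\mu I$. Since $P$ is a contraction, $A'\le A$. On the other hand, (8) gives

$$\det A\le e^{\theta N}\det(M_\varphi M_\varphi^*+\mu I)=e^{\theta N}\det A'.$$

The eigenvalues of $A^{-1/2}A'A^{-1/2}$ are thus at most 1, with product at least $e^{-\theta N}$. At most $\beta N$ of them are below $e^{-\theta/\beta}$. □

To state the main estimate, fix $0<\beta\le1$ and define

$$t=\left\lfloor\frac{\beta^{3/2}\sqrt N}{128}\right\rfloor,\qquad D(z)=\max_{b=1,2}\max\{|\operatorname{Im}z_b|,\ |\operatorname{Re}z_b|-R\},\qquad H=\left(1+\frac DR\right)^t.$$

**Lemma 3.** *Suppose that $t\ge2/\beta$. There are a subspace $V_0\subset V$ of dimension at most $9\beta N$ and vectors $f_i\in v_i+V_0$, $i=1,\dots,N$, such that*

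$$\int H|f_i|^2\,d\gamma\le12\max\left\{2^{-t},\ \exp(-2^{-14}\beta^2n)\right\}.$$

*Proof.* We construct a Hilbert norm $\|\cdot\|_*$ on $V$ and a subspace $V_1$ of codimension at most $9\beta N$ on which $\int H|f|^2d\gamma$ is small relative to $\|f\|_*^2$. We then take $V_0$ to be the orthogonal complement of $V_1$ and $f_i$ the projection of $v_i$ onto $V_1$, both for the new norm, so that $\|f_i\|_*\le\|v_i\|_*$.

Put $d=\sqrt{\beta N}$, so that $t\le\beta d/128$. In both cases below we use $\int H|f|^2d\gamma\le\|f\|\,\|Hf\|$, with norms in $L^2(\gamma)$.

*Case 1: $R^2\le d/64$.* Let $M_b=M_{z_b^t}$ and

$$\|f\|_*^2=\|f\|^2+R^{-2t}\left(\|M_1f\|^2+\|M_2f\|^2\right).$$

By (6), $\|v_i\|_*^2\le3$.

The forms $\|z_b^tf\|^2$ and $\|\partial_b^tf\|^2$ are diagonal in the monomial basis. If $z_b$ has exponent $j$, their entries are $(j+1)\cdots(j+t)$ and $j(j-1)\cdots(j-t+1)$. For $j\ge d/16$, the ratio of these is at most $(1+32t/d)^t\le e^{\beta t/4}$. For $j<d/16$, the first is at most $\mu=(d/8)^t$. So (8) holds with $e^\theta=2e^{\beta t/4}$, and $e^{\theta/\beta}\le2^t$ because $t\ge2/\beta$.

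Apply Lemma 2 for $b=1,2$. On a subspace of codimension at most $2\beta N$,

$$U:=\|z_1^tf\|^2+\|z_2^tf\|^2\le2^tR^{2t}\|f\|_*^2+2(d/4)^t\|f\|^2.$$

Define $V_1$ by also requiring $f$ to be orthogonal to the at most $\beta N$ monomials with both exponents below $\lfloor d\rfloor$. Then $U\ge d^t\|f\|^2$, so the last term above is at most $U/2$. It follows that

$$U\le2^{t+1}R^{2t}\|f\|_*^2,\qquad\|f\|^2\le2\cdot32^{-t}\|f\|_*^2.$$

Since $1+D/R\le2\max\{1,|z_1|/R,|z_2|/R\}$, we also have

$$\|Hf\|^2\le4^t(\|f\|^2+R^{-2t}U)\le3\cdot8^t\|f\|_*^2.$$

Hence $\int H|f|^2d\gamma\le\sqrt6\,2^{-t}\|f\|_*^2$ on $V_1$, which suffices.

*Case 2: $R^2>d/64$.* Put $\rho=d/(64R)<R$ and $\omega=\beta\rho/2$. Then $t\le\omega R$, so $H\le e^{\omega D}$. Let $\varphi$ run through the eight functions

$$e^{\pm\mathrm i\omega z_b},\qquad e^{\omega(\pm z_b-R)},\qquad b=1,2.$$

Their largest modulus at $z$ is $e^{\omega D(z)}$, which equals 1 at every location. With $\|f\|_*^2=\sum_\varphi\|M_\varphi f\|^2$, we get $\|v_i\|_*^2\le8$. By (7) and Lemma 2 with $\mu=0$, on a subspace of codimension at most $8\beta N$,

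$$U:=\|e^{\omega D}f\|^2\le e^{\omega^2/\beta}\|f\|_*^2.$$

The box $\{D\le\rho\}$ has volume $(4\rho(R+\rho))^2\le\beta N/64$. Every orthonormal family $(u_j)$ in $\mathcal F$ satisfies $\sum_j|u_j(z)|^2\le e^{|z|^2}$. So the form $\int_{D\le\rho}|f|^2d\gamma$ has trace at most $\beta N/(64\pi^2)$ on $V$, and at most $\beta N$ of its eigenvalues exceed $1/2$. This way of counting concentrated functions follows Landau [12].

Define $V_1$ by also requiring orthogonality to the corresponding eigenvectors. At least half of $\|f\|^2$ then comes from $\{D>\rho\}$, so $\|f\|^2\le2e^{-2\omega\rho}U$. On $V_1$ we obtain

$$\int H|f|^2d\gamma\le\sqrt2\,e^{-\omega\rho}U\le\sqrt2\,e^{-\beta\rho^2/4}\|f\|_*^2.$$

Finally, $\beta\rho^2/4=2^{-14}\beta^2n$. □

### 5.3 Separating the Neighbourhoods

We prove (3) with at most $22\beta N$ exceptions. Replacing $\beta$ by $\beta/22$ then gives the theorem. If $t<2/\beta$, then $\beta^{5/2}L\le\beta^{5/2}\sqrt N\le384$ and (3) is trivial for large $C$. We may therefore use Lemma 3.

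Tile the plane with squares of side $\ell=LR/(2\sqrt N)$. The other elements in the square of $i$ belong to $S_i(L)$. Call an element *interior* if it is farther than $\beta\ell$ from the boundary of its square. By averaging over shifts of the tiling, we can arrange that at most $4\beta N$ elements are not interior.

We approximate the indicators of the squares by polynomials, using a generalised Jackson kernel [5]. Put

$$\tau_0=\frac{\beta\ell}{2R},\qquad a=\left\lceil\frac{8\pi}{\tau_0}\right\rceil,\qquad j=\left\lfloor\frac{t}{8(a-1)}\right\rfloor,$$

so that $j\ge c\beta^{5/2}L-1$. Let $Q$ be the probability density on $[-\pi,\pi]$ proportional to

$$\left(\frac{\sin(a\tau/2)}{a\sin(\tau/2)}\right)^{2j}.$$

This is an even trigonometric polynomial of degree at most $t/8$. The fraction is at least $2/\pi$ for $|\tau|\le\pi/a$, and its modulus is at most $\pi/(a|\tau|)$. Integrating these bounds gives

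$$\int_{|\tau|>\tau_0}Q(\tau)\,d\tau\le8(\pi/16)^{2j}\le Ce^{-c\beta^{5/2}L}.$$

The tiling divides the segment $[-2R,2R]$ of axis $b$ into intervals. Let $F_b(x)$ be the standard unit vector indexed by the interval that contains $x$. The formula

$$\boldsymbol\varphi_b(2R\cos\vartheta)=\int_{-\pi}^{\pi}F_b(2R\cos(\vartheta-\tau))\,Q(\tau)\,d\tau$$

defines a vector-valued polynomial of degree at most $t/8$, with Euclidean norm at most 1 on $[-2R,2R]$. Let $\boldsymbol\varphi(z)=\boldsymbol\varphi_1(z_1)\otimes\boldsymbol\varphi_2(z_2)$, which has one component for each square. At a coordinate of an interior element, the factor $F_b$ in the integral is constant for $|\tau|\le\tau_0$. Thus, for interior $i$,

$$\|\boldsymbol\varphi(\boldsymbol r_i)-F_1(x_i)\otimes F_2(y_i)\|\le Ce^{-c\beta^{5/2}L}.\tag{9}$$

We also need a bound on $\boldsymbol\varphi$ at complex points. Bernstein's inequality [5] says that a polynomial of degree $l$ that is bounded by 1 on $[-1,1]$ is bounded by $e^{lG}$ at $w\in\mathbb C$, where $G\ge0$ and $2\cosh G=|w-1|+|w+1|$. It extends to vector-valued polynomials by taking inner products with unit vectors.

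Write $w=z_b/(2R)=w_0+\zeta$, with $w_0\in[-1/2,1/2]$ and $|\zeta|^2\le D^2/(2R^2)$. For $u=1\pm w_0\ge1/2$, we have

$$|u\pm\zeta|\le\frac{u^2+|u\pm\zeta|^2}{2u}\le u\pm\operatorname{Re}\zeta+|\zeta|^2.$$

Adding the two inequalities gives $2\cosh G\le2+D^2/R^2$. This means $2\sinh(G/2)\le D/R$, so $e^{G/2}\le1+D/R$. Applying this to both factors of $\boldsymbol\varphi$ yields

$$\|\boldsymbol\varphi(z)\|^2\le H(z),\qquad z\in\mathbb C^2.\tag{10}$$

Now let $\Psi f=(M_\varphi f)_\varphi$, where $\varphi$ runs through the components of $\boldsymbol\varphi$. This maps $V$ into an orthogonal sum of copies of $V$, one for each square. By (6) and (10),

$$\Psi v_i=\boldsymbol\varphi(\boldsymbol r_i)\otimes v_i,\qquad\|\Psi f\|^2\le\int H|f|^2d\gamma.$$

Let $w_i=F_1(x_i)\otimes F_2(y_i)\otimes v_i$, which is $v_i$ placed in the copy of its own square. We have $\Psi(v_i-f_i)\in\Psi V_0$. Hence (9), Lemma 3 and $L\le\sqrt N$ give, for all interior $i$,

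$$\operatorname{dist}(w_i,\Psi V_0)^2\le\eta:=C\exp\left(-c\beta^{5/2}\min(L,n)\right).$$

Let $\mathcal J$ be the set of interior elements with $\kappa_i(S_i(L))>4\eta$, and suppose that $|\mathcal J|>18\beta N$. Apply Lemma 1 to $(w_i)_{i\in\mathcal J}$, with $T$ the projection onto $\Psi V_0$ and $\theta=1/2$. Some $w_i$ then has squared distance at most $4\eta$ to the span of the others. Vectors from different squares are orthogonal, so by (5) this squared distance is at least $\kappa_i(S_i(L))$. This is a contradiction. There are therefore at most $18\beta N+4\beta N$ exceptions, which proves Theorem 1.

## 6 Proof of Theorem 2

The threshold has an algebraic counterpart in Dubreil's bound on the number of generators of the ideal of a planar point set, see [8]. The proof below does not use that bound. It constructs an operator $T$ for Lemma 1 by averaging over complex directions.

For a unit vector $u\in\mathbb C^2$, put

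$$\varphi_u=u_1z_1+u_2z_2,\qquad\partial_u=\bar u_1\partial_1+\bar u_2\partial_2,\qquad\mathcal N_u=\varphi_u\partial_u,\qquad M_u=M_{\varphi_u}.$$

By (6), $M_u^*=\partial_u$ on $V$, so $M_uM_u^*$ is the compression of $\mathcal N_u$ to $V$. The identity $\|\varphi_uf\|^2=\|\partial_uf\|^2+\|f\|^2$ gives $M_u^*M_u\le M_uM_u^*+I$.

Let $E_u$ denote the average over the unit sphere. On homogeneous polynomials of degree $j$, the operator $\mathcal N_u$ has the simple eigenvalues $0,\dots,j$, and the unitary group $U(2)$ acts irreducibly. By Schur's lemma, for bounded $\psi$,

$$E_u\,\psi(\mathcal N_u)=\frac{\psi(0)+\dots+\psi(j)}{j+1}\,I\quad\text{in degree }j.\tag{11}$$

For $\mu>0$, define on $V$

$$T=E_u\,\mu(\mu+M_u^*M_u)^{-1},\qquad T'=E_u\,\mu(\mu+1+M_uM_u^*)^{-1}.$$

Then $0\le T'\le T\le I$. By (6),

$$\langle(I-T)v_i,v_i\rangle\le\mu^{-1}E_u|\varphi_u(\boldsymbol r_i)|^2\le R^2/(2\mu).\tag{12}$$

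**Lemma 4.** *The compression of $T$ to any $q$-dimensional subspace of $V$ has trace at most $\nu+\frac43\sqrt\mu\,q^{3/4}$.*

*Proof.* We bound $T-T'$ and $T'$ separately. Both times we use Ky Fan's principle: the trace of a compression to $l$ dimensions is at most the sum of the $l$ largest eigenvalues.

Let $\psi(x)=\mu/(\mu+x)-\mu/(\mu+1+x)$, which is convex for $x\ge0$. The operators $M_u^*M_u$ and $M_uM_u^*$ have the same eigenvalues. Jensen's inequality in an eigenbasis of the latter gives

$$\operatorname{tr}(T-T')=E_u\operatorname{tr}\psi(M_uM_u^*)\le\operatorname{tr}\big(P\,E_u\psi(\mathcal N_u)\,P\big).$$

The sum in (11) telescopes to at most 1. So the eigenvalue in degree $j$, which has multiplicity $j+1$, is at most $1/(j+1)$. The $N$ largest of these bounds add up to $\nu$. Since $T-T'\ge0$, each of its compressions has trace at most $\nu$.

For a positive invertible operator $A$, we have $\langle A^{-1}f,f\rangle=\sup_w(2\operatorname{Re}\langle f,w\rangle-\langle Aw,w\rangle)$. Restricting $w$ to $V$ can only decrease the supremum. Hence $T'$ is at most the compression of $E_u\,\mu(\mu+1+\mathcal N_u)^{-1}$. By (11) and $\mu/(\mu+1+l)\le\frac12\sqrt{\mu/(l+1)}$, the eigenvalue of this operator in degree $j$ is at most $\sqrt{\mu/(j+1)}$. There are at most $(j+1)^2$ monomials of degree at most $j$, so the $l$-th largest eigenvalue is at most $\sqrt\mu\,l^{-1/4}$. Summing over $l\le q$ completes the proof. □

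Put $q=s+1$ and $\delta=1-\nu/q>0$, and take $\sqrt\mu=\frac38\delta q^{1/4}$. By (12) and Lemma 4, we can apply Lemma 1 to any $q$ of the $v_i$, with $1-\theta=\delta/2$. One of them has squared distance at most

$$\frac{2R^2}{\mu\delta^2}=\frac{128}{9}\,\frac{R^2}{\delta^4\sqrt q}\tag{13}$$

to the span of the others.

We finish with the maximal volume principle, as in [6]. Let $\Gamma(S)$ be the Gram determinant of $(v_j)_{j\in S}$, and choose $S$ to maximise it among sets of size $s$. Fix $i\notin S$ and put $S'=S\cup\{i\}$. Within $S'$, the squared distance from $v_j$ to the span of the others is $\Gamma(S')/\Gamma(S'\setminus\{j\})$, which is smallest for $j=i$. So $\kappa_i(S)$ is at most (13), which proves Theorem 2.

## 7 Two Examples

We keep $h=1$. The first example shows that the exponent in Theorem 1 is optimal up to a factor of order $\log(2+n/L)$. It also shows that the retained variance need not tend to zero when the density $n$ is fixed.

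**Proposition 1.** *Let the population be a $\sqrt N\times\sqrt N$ square grid with spacing $a$, and take $R=a\sqrt N$, so that $n=a^{-2}$. Then every element $i$ satisfies*

$$\kappa_i(S)\ge2\pi n\,e^{-\pi^2n}\quad\text{for all }S\not\ni i,\qquad\kappa_i(S_i(L))\ge\left(\frac{L}{33n}\right)^{8L}\quad\text{for integers }1\le L\le n.$$

*Proof.* We use the standard periodisation of the Gaussian, see [3]. With $w(\xi)=\sum_{l\in\mathbb Z}\exp(-(\xi+2\pi l/a)^2/2)$,

$$\boldsymbol c^*\boldsymbol K_h\boldsymbol c=\frac1{4\pi^2}\int_{[-\pi/a,\pi/a]^2}\Big|\sum_jc_je^{\mathrm i\boldsymbol\xi\cdot\boldsymbol r_j}\Big|^2w(\xi_1)w(\xi_2)\,d\boldsymbol\xi.\tag{14}$$

As $w\ge e^{-\pi^2n/2}$, Parseval's identity gives $\boldsymbol K_h\ge ne^{-\pi^2n}I$. Conditioning on all other errors leaves $Z_i$ with variance $\sigma^2/(\boldsymbol K_h)_{ii}=2\pi\sigma^2$. The first claim follows.

The function $w(\xi)e^{\xi^2/2}$ is even and convex, so $w'/w\ge-\xi$ for $\xi\ge0$. Since $w$ is periodic and even, $|w'/w|\le2\pi/a$ everywhere. For $\Omega=\operatorname{diag}(e^{\pm\mathrm iax_j})$, formula (14) gives $\boldsymbol K_h\le e^{2\pi}\Omega^*\boldsymbol K_h\Omega$. After inversion, this says that $\Omega$ has norm at most $e^\pi$ with respect to $\|\boldsymbol c\|_Z^2=\boldsymbol c^*\boldsymbol K_h^{-1}\boldsymbol c$. The same holds for the second coordinate.

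Consider

$$\chi(x)=\prod_{j=1}^L\frac{\cos(ax)-\cos(j/n)}{1-\cos(j/n)},$$

which equals 1 at $0$ and vanishes at $\pm a,\dots,\pm La$. We have $1-\cos(j/n)\ge2j^2/(\pi n)^2$. Multiplication by the $j$-th factor, or by a translate of it, thus has norm at most $(e^\pi+1)(\pi n)^2/(2j^2)\le(12n/j)^2$. So multiplication by $\chi(x-x_i)\chi(y-y_i)$ has norm at most $(33n/L)^{4L}$.

This multiplication maps every $\boldsymbol c$ supported on $S_i(L)\cup\{i\}$ with $c_i=1$ to the $i$-th unit vector. For real $\boldsymbol c$, we have $\operatorname{Var}(\sum_jc_jZ_j)=\sigma^2\|\boldsymbol c\|_Z^2$, and the second claim follows. □

The second example shows that the threshold $s_N$ in Theorem 2 is exact. It uses a limit of spaces of exponentials of the kind studied by de Boor and Ron [4].

**Proposition 2.** *For all $N$, $R>0$ and $0<\varepsilon<1$, there are $N$ distinct locations in a disc of radius $R$ with the following property. Every coalition $S$ of size $s<s_N$ leaves at least $(s_N-s)(s_N-s+1)/2$ elements with $\kappa_i(S)\ge1-\varepsilon$.*

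*Proof.* Write $m=s_N$ and choose integers $N_0>\dots>N_{m-1}\ge1$ with sum $N$. Let $\Lambda$ be the set of integer pairs $(a,b)$ with $0\le a<m$ and $0\le b<N_a$. Place element $(a,b)$ at $(\delta a,\delta^mb)$, and let $\delta\downarrow0$.

For $(j,l)\in\Lambda$, the function

$$\phi_{jl}=\delta^{-j-ml}(e^{\delta z_1}-1)^j(e^{\delta^mz_2}-1)^l$$

lies in $V$ and converges in $\mathcal F$ to $z_1^jz_2^l$. For small $\delta$ these functions form a basis of $V$, and the dual basis $\phi_{jl}^*$ converges to $z_1^jz_2^l/(j!\,l!)$. By the binomial theorem,

$$e_{ab}^*=\sum_{(j,l)\in\Lambda}(-1)^{j-a+l-b}\binom ja\binom lb\,\delta^{-j-ml}\,\phi_{jl}^*.$$

The exponents $j+ml$ are distinct. So any fixed non-zero real combination of the $e_{ab}^*$, once normalised, converges up to sign to a normalised monomial: the one with the largest exponent that occurs in it. For $e_{ab}^*$ itself this is $z_1^az_2^{N_a-1}$, because the $N_a$ decrease strictly. The $m$ columns of $\Lambda$ thus have $m$ different limit monomials.

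Gaussian elimination, with coefficients independent of $\delta$, gives a basis of $\operatorname{span}\{e_{ab}^*:(a,b)\in S\}$ with $s$ distinct limit monomials. The projection onto this span converges to the projection onto those monomials. At least $m-s$ columns have a limit monomial that is not among them. By (5), $\kappa_i(S)\to1$ for all elements of these columns, of which there are at least $1+\dots+(m-s)$. As there are finitely many $S$, one small $\delta$ works for all. □

## 8 Discussion

The guarantee of [10] is correct for the attacker considered there. Theorem 1 shows that, for the Gaussian kernel and a dense population, almost all the guaranteed variance of most elements is lost once their neighbours cooperate. Theorem 2 and Proposition 2 give the exact size at which, for large bandwidths, one coalition can do this to everybody in every population.

Our bounds are relative to the noise level $\sigma_i$ of each element. An element with $\sigma_i$ far below $\sigma$ may remain safe, and the element that attains $\max_i\sigma_i$ may be among the exceptions. The constants are too weak to give numerical conclusions for the case study of [10]. We also retain the assumption that the map is read exactly.

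The lower bounds concern the noise in (1), and not every protection method. For instance, perturbing the values independently before smoothing gives independent errors, so that $\kappa_i(S)=1$ for $i\notin S$.

Two questions remain open. The first is whether the logarithmic gap between Theorem 1 and Proposition 1 can be closed when $L$ is much smaller than $n$. The second concerns strongly clustered populations, in which $S_i(L)$ can be large. Theorem 1 still applies to them, but we do not know whether coalitions of bounded size always suffice.

## References

1. Bargmann, V.: On a Hilbert space of analytic functions and an associated integral transform, Part I. Communications on Pure and Applied Mathematics 14, 187–214 (1961)
2. Barthelmé, S., Usevich, K.: Spectral properties of kernel matrices in the flat limit. arXiv:1910.14067 (2019)
3. Baxter, B.J.C.: The interpolation theory of radial basis functions. arXiv:1006.2443 (2010)
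4. de Boor, C., Ron, A.: On multivariate polynomial interpolation. Constructive Approximation 6, 287–302 (1990)
5. DeVore, R.A., Lorentz, G.G.: Constructive Approximation. Springer (1993)
6. Goreinov, S.A., Tyrtyshnikov, E.E.: The maximal-volume concept in approximation by low-rank matrices. Contemporary Mathematics 280, 47–51 (2001)
7. Hall, R., Rinaldo, A., Wasserman, L.: Differential privacy for functions and functional data. Journal of Machine Learning Research 14, 703–727 (2013)
8. Harbourne, B.: Problems and progress: survey on fat points in P2. arXiv:math/0101112 (2001)
9. Hundepool, A., Domingo-Ferrer, J., Franconi, L., Giessing, S., Schulte Nordholt, E., Spicer, K., de Wolf, P.P.: Statistical Disclosure Control. Wiley (2012)
10. Hut, D., Goseling, J., van Lieshout, M.C., de Wolf, P.P., de Jonge, E.: Statistical disclosure control when publishing on thematic maps. In: Privacy in Statistical Databases. pp. 195–205. Springer (2020), LNCS 12276
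11. Karvonen, T., Oates, C.J.: Why not to use the Gaussian kernel. arXiv:2608.26974 (2026)
12. Landau, H.J.: Necessary density conditions for sampling and interpolation of certain entire functions. Acta Mathematica 117, 37–52 (1967)
13. Stein, M.L.: When does the screening effect hold? Annals of Statistics 39(6), 2795–2819 (2011)
14. de Wolf, P.P.: Disclosure risk in a geo-spatial setting. arXiv:2606.13327 (2026)
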